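# Block-sparse recovery in K iterations under a constant block RIP bound via graded redundant block OMP

Claude

*Autonomous unpublished manuscript*

**Keywords:** Block-sparse; Orthogonal matching pursuit; Redundant blocks; Graded hard thresholding; Multiple measurement vectors

## Abstract

Redundant block OMP (BOMPR) holds $k$ blocks after $k$ iterations. Its guarantee for recovering block $K$-sparse signals in $K$ iterations requires a block restricted isometry constant $\delta_{K+1}$ of order $K^{-1/2}$. In this paper, with the constants computed from orthonormal bases of the blocks, we show that the exact threshold of BOMPR is $1/\sqrt K$ for $K\ge4$. We then remove the dependence on $K$ by letting new blocks replace selected ones. The resulting graded algorithm still holds $k$ blocks after $k$ iterations, and it recovers every noiseless signal with $K$ nonzero blocks in exactly $K$ iterations if $\delta_{K+1}\le1/8$. Two replacements per iteration suffice if $\delta_{K+1}\le1/600$. With unrestricted replacements and $\delta_{3K}\le\delta\le1/9$, the residual of an arbitrary signal after $k\le K$ iterations is within a factor $1+8\delta$ of its best $k$-block approximation error. The results also hold for multiple measurement vectors.

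## 1. Introduction

Many tasks in signal processing and computer vision ask for a sparse solution of

$$\mathbf y=\mathbf A\mathbf x,\tag{1}$$

where the dictionary $\mathbf A\in\mathbb R^{m\times N}$ has more columns than rows. Orthogonal matching pursuit (OMP) builds such a solution one column at a time. Using the restricted isometry property (RIP), Mo [5] proved that OMP recovers every $K$-sparse vector in $K$ iterations if $\delta_{K+1}<1/\sqrt{K+1}$, and that this bound is sharp.

When the nonzero coefficients occur in blocks, the corresponding tools are block RIP [2] and block OMP (BOMP) [3]. In face recognition and motion segmentation, the columns within a block are often linearly dependent. Elhamifar and Vidal [4] treated these redundant blocks by convex optimization. Fu, Li, Zhang and Zou [1] proposed the greedy algorithm BOMPR and its version BMMVR for multiple measurement vectors (MMV), and gave exact recovery conditions via block RIP.

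Later, the condition $\delta_{K+1}<1/\sqrt{K+1}$ was proved for BOMP and shown to be sharp over unnormalized dictionaries [6,7]. For unit-norm columns, Kim, Wang and Shim [8] found the sharp bound for orthogonal least squares. All these bounds decay like $K^{-1/2}$.

Bounds independent of $K$ are known, in the non-block setting, when more work is allowed.

- OMP succeeds in $30K$ iterations if $\delta_{31K}<1/3$ [9], and in $\lceil2.8K\rceil$ iterations under a much smaller constant [10].
- Selecting eight indices per iteration gives recovery in $K$ iterations, with up to $8K$ selected indices [11,12]. The condition in [12] is $\delta_{\lfloor7.8K\rfloor}\le0.155$.
- Graded hard thresholding pursuit (GHTP), due to Bouchot, Foucart and Hitczenko [14], holds $k$ indices at iteration $k$. Their uniform guarantee uses a constant multiple of $K$ iterations. They obtained exactly $K$ iterations with high probability over the matrix, for a fixed vector having one of two special shapes.

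Convex programs and hard thresholding tolerate larger constants than those below [13,17], but those guarantees do not give termination in $K$ greedy iterations.

This paper makes three contributions. First, we determine the exact $K$-iteration threshold of BOMPR for $K\ge2$. It exceeds $1/\sqrt{K+1}$ but still tends to zero, so a constant bound requires a change of algorithm.

Second, we give BOMPR the selection step of GHTP and call the result GBOMPR. Our main result, Theorem 2, is uniform noiseless recovery in $K$ iterations if $\delta_{K+1}\le1/8$, or more generally if $\delta_{\lfloor5K/4\rfloor+1}\le5/32\approx0.156$. The first condition goes beyond the exact threshold of BOMPR for every $K>64$. The second is weaker than that of [12] in both order and constant, although only $K$ blocks are held. To our knowledge, the result is new even for blocks of size one.

Third, under smaller constants, we prove that every iterate is a near-best approximation of an arbitrary signal, and that two replacements per iteration are enough for exact recovery.

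Section 2 treats a single measurement vector and Section 3 treats MMV. Section 4 gives examples that limit further improvement, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm. The $i$th blocks of $\mathbf A$ and $\mathbf x$ are $\mathbf A[i]$ and $\mathbf x[i]$, for $i\in\Omega=\{1,\dots,M\}$, and $K\le M$. For $\Lambda\subseteq\Omega$, the vector $\mathbf h_\Lambda$ agrees with $\mathbf h$ on the blocks in $\Lambda$ and vanishes elsewhere. The column space of $\mathbf A[i]$ is $S_i\ne\{\mathbf 0\}$.

## 2. GBOMPR: the graded extension of BOMPR

### 2.1. Preliminaries on redundant blocks

Let $\mathbf B[i]$ be an orthonormal basis of $S_i$, and put $\mathbf B=[\mathbf B[1]\cdots\mathbf B[M]]$. The dimensions of the $S_i$ are arbitrary. Equation (1) becomes

$$\mathbf y=\mathbf B\mathbf z,\qquad \mathbf z[i]=\mathbf B[i]^T\mathbf A[i]\mathbf x[i].$$

The support is $\Gamma=\{i:\mathbf z[i]\neq\mathbf 0\}$, and the signal is block $K$-sparse if $|\Gamma|\le K$. Coefficients within a redundant block are not unique. Exact recovery therefore means finding $\mathbf z$, or equivalently all components $\mathbf A[i]\mathbf x[i]$.

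**Definition 1** (block RIP [2], applied to $\mathbf B$). The constant $\delta_s$ is the smallest $\delta\ge0$ such that

$$(1-\delta)\|\mathbf h\|^2\le\|\mathbf B\mathbf h\|^2\le(1+\delta)\|\mathbf h\|^2\tag{2}$$

for every $\mathbf h$ with at most $s$ nonzero blocks.

These constants depend only on the subspaces. The following comparison of orders is standard for blocks of size one [16].

**Lemma 1.** *For $s\ge K+1$, we have $\delta_s\le\frac{s-1}{K}\delta_{K+1}$.*

**Proof.** It suffices to consider $\mathbf h$ with exactly $t$ nonzero blocks, where $K+1\le t\le s$. Since the blocks are orthonormal,

$$F(\mathbf h):=\|\mathbf B\mathbf h\|^2-\|\mathbf h\|^2=\sum_{i\ne j}\langle\mathbf B[i]\mathbf h[i],\mathbf B[j]\mathbf h[j]\rangle.$$

Average $|F(\mathbf h_\Lambda)|\le\delta_{K+1}\|\mathbf h_\Lambda\|^2$ over the $(K+1)$-subsets $\Lambda$ of the support. This gives

$$\frac{(K+1)K}{t(t-1)}|F(\mathbf h)|\le\delta_{K+1}\frac{K+1}{t}\|\mathbf h\|^2.\qquad\square$$

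### 2.2. The algorithm

For $\Lambda\subseteq\Omega$, let $\mathbf z^\Lambda$ minimize $\|\mathbf y-\mathbf B\mathbf h\|$ over vectors supported on $\Lambda$. Put

$$\mathbf r^\Lambda=\mathbf y-\mathbf B\mathbf z^\Lambda,\qquad \mathbf p^\Lambda=\mathbf z^\Lambda+\mathbf B^T\mathbf r^\Lambda.$$

By the normal equations, $\mathbf p^\Lambda[i]$ equals $\mathbf z^\Lambda[i]$ for $i\in\Lambda$. It equals $\mathbf B[i]^T\mathbf r^\Lambda$ for $i\notin\Lambda$.

**Algorithm GBOMPR($\ell$).** Start with $T_0=\varnothing$ and $\mathbf r_0=\mathbf y$. For $k=1,2,\dots$, while the residual is nonzero, do the following.

1. Compute $\mathbf p=\mathbf p^{T_{k-1}}$.
2. Choose $T_k$ to maximize $\|\mathbf p_\Lambda\|$ over the *admissible* sets, namely those with $|\Lambda|=k$ and $|T_{k-1}\setminus\Lambda|\le\ell$.
3. Compute $\mathbf z^{T_k}$ and $\mathbf r_k=\mathbf r^{T_k}$.

Step 2 is a sort: add the $\ell+1$ largest outside blocks of $\mathbf p$ to $T_{k-1}$, then keep the $k$ largest. Ties may be broken arbitrarily. Each iteration uses one multiplication by $\mathbf B^T$ and one least squares problem on $k$ blocks. The value of $K$ is not needed.

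The case $\ell=0$ is BOMP applied to the subspaces $S_i$, which is what BOMPR means in this paper. We write GBOMPR for $\ell=\infty$. This is the subspace version of GHTP [14]. Limiting the number of replacements is an idea of Jain, Tewari and Dhillon [15], who used supports of fixed size.

### 2.3. The exact recovery condition of BOMPR

Define

$$C_K=\begin{cases}4/(K+4),&2\le K\le4,\\ 1/\sqrt K,&K\ge4.\end{cases}$$

These are the constants found in [8] for orthogonal least squares with blocks of size one.

**Theorem 1.** *Let $K\ge2$. If $\delta_{K+1}<C_K$, then BOMPR recovers every block $K$-sparse signal from (1) in $|\Gamma|$ iterations. No larger constant has this property.*

**Proof.** Choose $\delta>0$ with $\delta_{K+1}\le\delta<C_K$. Suppose that the selected blocks form a proper subset of $\Gamma$. The residual is nonzero, and its normalization has the form $\mathbf u=\mathbf B\mathbf h$ with $\mathbf h$ supported on $\Gamma$. For $j\notin\Gamma$, put

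$$q=\|\mathbf B[j]^T\mathbf u\|^2,\qquad \lambda=\sum_{i\in\Gamma}\|\mathbf B[i]^T\mathbf u\|^2.$$

Insert $\mp\mathbf B[j]^T\mathbf u/\delta$ in block $j$ of $\mathbf h$ and apply the lower and upper bounds in (2), respectively. We obtain

$$1-q/\delta\ge(1-\delta)\|\mathbf h\|^2,\qquad 1+q/\delta\le(1+\delta)\|\mathbf h\|^2.$$

Eliminating $\|\mathbf h\|^2$ gives $q\le\delta^2$. Also, $1=\langle\mathbf B^T\mathbf u,\mathbf h\rangle\le\sqrt\lambda\,\|\mathbf h\|$, so the first inequality gives $\lambda(\delta-q)\ge\delta(1-\delta)$.

If $j$ can be selected, then $\lambda\le Kq$, and hence

$$\delta(1-\delta)\le Kq(\delta-q).$$

For $K\le4$, the bound $q(\delta-q)\le\delta^2/4$ yields $\delta\ge4/(K+4)$. For $K\ge4$, we have $q\le\delta^2\le\delta/2$, so $q(\delta-q)\le\delta^3(1-\delta)$ and $K\delta^2\ge1$. Both conclusions contradict $\delta<C_K$. Thus each iteration adds a block of $\Gamma$. Sharpness is shown in Example 1. $\square$

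### 2.4. The exact recovery condition of GBOMPR

For $0<\delta<1$, write

$$\varepsilon=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \kappa=\frac{1+\delta}{1-\delta}.$$

The next lemma adapts the basic estimates for hard thresholding pursuit [13].

**Lemma 2.** *Let $\mathbf y$ be arbitrary, and let $W\subseteq\Omega$ satisfy $\delta_{|W|}\le\delta<1$. Put $\mathbf b=\mathbf z^W$ and $\beta(\Lambda)=\|\mathbf b_{W\setminus\Lambda}\|$. For $\Lambda\subseteq W$,*

$$(1-\delta)\beta(\Lambda)^2\le\|\mathbf r^\Lambda\|^2-\|\mathbf r^W\|^2\le(1+\delta)\beta(\Lambda)^2,\tag{3}$$

$$\|(\mathbf p^\Lambda)_W-\mathbf b\|\le\varepsilon\beta(\Lambda).\tag{4}$$

*If $H,\Lambda'\subseteq W$ satisfy $\|(\mathbf p^\Lambda)_{\Lambda'}\|\ge\|(\mathbf p^\Lambda)_H\|$, then*

$$\beta(\Lambda')\le\beta(H)+\sqrt2\,\varepsilon\beta(\Lambda).\tag{5}$$

**Proof.** Put $\mathbf h=\mathbf b-\mathbf z^\Lambda$. The sum $\mathbf r^\Lambda=\mathbf r^W+\mathbf B\mathbf h$ is orthogonal, and $\|\mathbf h_{W\setminus\Lambda}\|=\beta(\Lambda)$. This gives the lower bound in (3). The upper bound follows by comparing $\mathbf z^\Lambda$ with $\mathbf b_\Lambda$.

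Let $\boldsymbol\eta=(\mathbf p^\Lambda)_W-\mathbf b=((\mathbf B^T\mathbf B-\mathbf I)\mathbf h)_W$. By (2), $\|\boldsymbol\eta\|\le\delta\|\mathbf h\|$. Since $\boldsymbol\eta_\Lambda=-\mathbf h_\Lambda$, we have $\|\mathbf h\|^2\le\delta^2\|\mathbf h\|^2+\beta(\Lambda)^2$. This proves (4).

Finally, put $D=H\setminus\Lambda'$ and $E=\Lambda'\setminus H$. The hypothesis gives $\|(\mathbf p^\Lambda)_D\|\le\|(\mathbf p^\Lambda)_E\|$, so $\|\mathbf b_D\|\le\|\mathbf b_E\|+\sqrt2\|\boldsymbol\eta\|$. Since $\|\mathbf b_E\|\le\beta(H)$,

$$\beta(\Lambda')^2=\beta(H)^2-\|\mathbf b_E\|^2+\|\mathbf b_D\|^2\le\big(\beta(H)+\sqrt2\|\boldsymbol\eta\|\big)^2.\qquad\square$$

Inequality (5) carries an error from one iteration to the next, so it cannot by itself give termination at iteration $K$. Our additional observation is that, if one of the $k$ largest blocks is missed, its size is bounded by the new error. The inherited error can then be absorbed by the following lemma.

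**Lemma 3.** *Let $c>1$ and $0\le\gamma\le(c-1)/\sqrt{1+c^2}$. If $s,t\ge0$ satisfy $t\le s+\gamma\sqrt{s^2+t^2}$, then $t\le cs$.*

**Proof.** If $s<t/c$, the right side is smaller than $(1+\gamma\sqrt{1+c^2})\,t/c\le t$. $\square$

**Theorem 2.** *Suppose that*

$$\delta_{K+1}\le\tfrac18,\qquad\text{or more generally}\qquad\delta_{\lfloor5K/4\rfloor+1}\le\tfrac5{32}.\tag{6}$$

*Then GBOMPR recovers every block $K$-sparse signal from (1) in exactly $|\Gamma|$ iterations, and $T_{|\Gamma|}=\Gamma$.*

**Proof.** By Lemma 1, the first condition implies the second. The second is preserved when $K$ decreases, so we may assume $|\Gamma|=K$. Set $\delta=5/32$ and $c=2.1$. Then $\varepsilon^2=25/999$ and

$$\varepsilon^2c^2<\frac19,\qquad \frac29<\frac{1.21}{5.41}=\frac{(c-1)^2}{1+c^2}.\tag{7}$$

Number the blocks so that $\|\mathbf z[1]\|\ge\dots\ge\|\mathbf z[K]\|>0$, and put

$$\sigma_k^2=\sum_{i>k}\|\mathbf z[i]\|^2,\qquad \mu_k=\|\mathbf z_{\Gamma\setminus T_k}\|.$$

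We prove by induction that, for $0\le k\le K$,

$$\mu_k\le c\,\sigma_k,\qquad |T_k\setminus\Gamma|\le(K-k)/8.\tag{8}$$

The case $k=0$ is clear. Let $1\le k\le K$ and assume (8) for $k-1$. Put $n=K-k$ and $q=\lfloor n/8\rfloor+1$, and let $\mathbf p=\mathbf p^{T_{k-1}}$.

For any set $Q$ of at most $q$ blocks, the set $W=\Gamma\cup T_{k-1}\cup Q$ has at most $K+2\lfloor K/8\rfloor+1\le\lfloor5K/4\rfloor+1$ elements. Lemma 2 applies to $W$ with $\mathbf b=\mathbf z$. Since $\mu_{k-1}\ge\sigma_{k-1}>0$, (3) shows that $\mathbf r_{k-1}\neq\mathbf 0$, so iteration $k$ is performed. By (4), the vector $\boldsymbol\eta=\mathbf p_W-\mathbf z$ satisfies

$$\|\boldsymbol\eta\|\le\varepsilon\mu_{k-1}\le\varepsilon c\,\sigma_{k-1}<\sigma_{k-1}/3.\tag{9}$$

*Step 1: the number of wrong blocks.* Suppose that $T_k\setminus\Gamma$ contains a set $Q$ of $q$ blocks. Then $\Gamma\setminus T_k$ contains a set $D$ of $n+q$ blocks. Every block of $\mathbf p$ in $D$ is no larger than any block of $\mathbf p$ in $Q$, and $\mathbf p_Q=\boldsymbol\eta_Q$. The Cauchy–Schwarz inequality gives

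$$\|\mathbf z_D\|\le\|\boldsymbol\eta_D\|+\sqrt{\frac{n+q}{q}}\,\|\boldsymbol\eta_Q\|\le\sqrt{\frac{n+2q}{q}}\,\|\boldsymbol\eta\|.$$

The mean of $\|\mathbf z[i]\|^2$ over $D$ is at least its mean over the $n+1$ smallest blocks of $\Gamma$, which is $\sigma_{k-1}^2/(n+1)$. Therefore

$$\frac{\|\boldsymbol\eta\|^2}{\sigma_{k-1}^2}\ge\frac{n+q}{n+1}\cdot\frac{q}{n+2q}\ge\frac{9q-1}{8(10q-1)}\ge\frac19.$$

The middle inequality holds because $n\le8q-1$ and, for fixed $q$, both factors are nonincreasing in $n$. This contradicts (9), and proves the second part of (8).

*Step 2: the missed part of the signal.* By Step 1, we may now take $Q=T_k\setminus\Gamma$. Apply (5) with $H=\{1,\dots,k\}$, $\Lambda=T_{k-1}$ and $\Lambda'=T_k$. Together with (9), this gives

$$\mu_k\le\sigma_k+\tfrac{\sqrt2}{3}\,\sigma_{k-1}.$$

If $T_k=H$, then $\mu_k=\sigma_k$. Otherwise $T_k$ misses a block of $H$, so $\|\mathbf z[k]\|\le\mu_k$ and $\sigma_{k-1}^2\le\sigma_k^2+\mu_k^2$. Lemma 3 and (7) then give $\mu_k\le c\sigma_k$.

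This completes the induction. At $k=K$ we obtain $T_K=\Gamma$, and least squares returns $\mathbf z$. $\square$

**Remark 1.** Suppose that a non-redundant dictionary $\mathbf A$ has block RIP constant $\delta'<1$ of order $K+1$. Applying that property to single blocks and to their sum gives $\delta_{K+1}\le2\delta'/(1-\delta')$. Thus $\delta'\le1/17$ implies (6).

### 2.5. Approximation of arbitrary signals

For any $\mathbf y\in\mathbb R^m$, let

$$e_k=\min_{|H|=k}\|\mathbf r^H\|$$

be its best $k$-block approximation error.

**Lemma 4.** *Consider iteration $k$ of GBOMPR($\ell$). Suppose that an admissible set $H$ attains $e_k$, and that $W=H\cup T_{k-1}\cup T_k$ satisfies $\delta_{|W|}\le\delta<1$. Let $c>1$ satisfy*

$$\sqrt2\,\varepsilon\kappa c\le\frac{c-1}{\sqrt{1+c^2}}.\tag{10}$$

*If $\|\mathbf r_{k-1}\|\le c\sqrt\kappa\,e_{k-1}$, then $\|\mathbf r_k\|\le c\sqrt\kappa\,e_k$.*

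**Proof.** The claim is clear if $T_k=H$. Otherwise, choose $i\in H\setminus T_k$. For $\Lambda\subseteq W$, put $\alpha(\Lambda)=(\|\mathbf r^W\|^2+\beta(\Lambda)^2)^{1/2}$. By (3),

$$\sqrt{1-\delta}\,\alpha(\Lambda)\le\|\mathbf r^\Lambda\|\le\sqrt{1+\delta}\,\alpha(\Lambda).\tag{11}$$

Since $e_{k-1}\le\|\mathbf r^{H\setminus\{i\}}\|$ and $\|\mathbf b[i]\|\le\alpha(T_k)$, the hypothesis gives

$$\alpha(T_{k-1})\le c\kappa\,\alpha(H\setminus\{i\})\le c\kappa\sqrt{\alpha(H)^2+\alpha(T_k)^2}.$$

As $H$ is admissible, (5) applies. With the triangle inequality in $\mathbb R^2$, it yields

$$\alpha(T_k)\le\alpha(H)+\sqrt2\,\varepsilon\,\alpha(T_{k-1}).$$

Lemma 3 now gives $\alpha(T_k)\le c\,\alpha(H)$, and (11) finishes the proof. $\square$

**Theorem 3.** *Let $0<\delta\le1/9$ and $\delta_{3K}\le\delta$. For every $\mathbf y\in\mathbb R^m$, each iteration $k\le K$ of GBOMPR satisfies*

$$\|\mathbf r_k\|\le(1+8\delta)\,e_k.$$

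**Proof.** Take $c=1+6\delta$. Condition (10) becomes

$$\frac{2\kappa^2c^2(1+c^2)}{1-\delta^2}\le36.$$

The left side increases with $\delta$ and equals $2125/64<36$ at $\delta=1/9$. Every $k$-set is admissible, $|W|\le3K$, and $\|\mathbf r_0\|=e_0$. Hence Lemma 4 applies inductively. Finally,

$$c\sqrt\kappa\le\frac{1+6\delta}{1-\delta}\le1+8\delta.\qquad\square$$

**Corollary 1.** *Let $\delta_{3K}\le1/9$ and $\mathbf y=\mathbf B\mathbf z+\mathbf v$, with $|\Gamma|=K$. Let $\hat{\mathbf z}$ be the output of GBOMPR when it is limited to $K$ iterations. Then $\|\hat{\mathbf z}-\mathbf z\|\le3.1\|\mathbf v\|$. If also $\min_{i\in\Gamma}\|\mathbf z[i]\|>3.1\|\mathbf v\|$, the selected set is $\Gamma$.*

**Proof.** Take $\delta=1/9$. Since $e_K\le\|\mathbf v\|$, Theorem 3 gives $\|\mathbf B(\hat{\mathbf z}-\mathbf z)\|\le(2+8\delta)\|\mathbf v\|$. The error bound follows from (2). Under the additional hypothesis, missing a block of $\Gamma$ would violate this bound. $\square$

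**Remark 2.** Orthonormality of the blocks is not used in Theorem 3, or in Theorem 2 under the second condition in (6). These statements hold for any matrix $\mathbf B$ with the stated constants. In particular, they apply to the original GHTP under the usual RIP.

### 2.6. Two replacements per iteration

GBOMPR may replace many blocks at once. GBOMPR(2) inserts at most three blocks and deletes at most two, so its least squares factorization needs only a bounded number of block updates per iteration, as in BOMPR.

**Theorem 4.** *Suppose that $\delta_{K+1}\le1/600$, or more generally that $\delta_{2K+2}\le1/200$. For every $\mathbf y\in\mathbb R^m$, each iteration $k\le K$ of GBOMPR(2) satisfies*

$$\|\mathbf r_k\|^2\le\tfrac32e_k^2.\tag{12}$$

*In particular, GBOMPR(2) recovers every block $K$-sparse signal from (1) in exactly $|\Gamma|$ iterations.*

**Proof.** Lemma 1 shows that the first condition implies the second. Set $\delta=1/200$. Inequality (12) is clear for $k=0$, so assume it for $k-1$. Write $T=T_{k-1}$, let $\mathbf p$ be the vector computed in step 1, and choose a $k$-set $H$ attaining $e_k$. Put

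$$D=H\setminus T,\qquad E=T\setminus H,\qquad n=|D|=|E|+1.$$

If $n\le3$, then $H$ is admissible and $|H\cup T\cup T_k|\le2K+2$. For $c=\sqrt{3/(2\kappa)}$, the left side of (10) is below $0.01$ and the right side exceeds $0.13$. Lemma 4 proves (12). We may therefore assume $n\ge4$.

*Step 1: the decrease of the residual.* Put $J=T_k\setminus T$, $R=T\setminus T_k$, and

$$g=\|\mathbf p_J\|^2-\|\mathbf p_R\|^2,\qquad P=\frac{\|\mathbf p_D\|^2}{n},\qquad Q=\frac{\|\mathbf p_E\|^2}{n-1}.$$

The algorithm maximizes $g$. One admissible move adds the largest outside block. Another adds the three largest blocks of $D$ and deletes the two smallest of $E$. Hence

$$g\ge\max_{j\notin T}\|\mathbf p[j]\|^2\ge P,\qquad g\ge3P-2Q.\tag{13}$$

By maximality, no block of $\mathbf p$ in $R$ is larger than a block in $J$. Thus $\|\mathbf p_J\|^2+\|\mathbf p_R\|^2\le5g$. Using $\mathbf p_{T_k}$ as a trial vector in the least squares problem gives

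$$
\begin{aligned}
\|\mathbf r_k\|^2&\le\|\mathbf r_{k-1}-\mathbf B(\mathbf p_J-\mathbf p_R)\|^2\\
&\le\|\mathbf r_{k-1}\|^2-2\|\mathbf p_J\|^2+(1+\delta)\big(\|\mathbf p_J\|^2+\|\mathbf p_R\|^2\big)\\
&\le\|\mathbf r_{k-1}\|^2-0.975\,g.
\end{aligned}\tag{14}
$$

In particular, there is nothing more to prove unless $\|\mathbf r_{k-1}\|^2>\frac32e_k^2$, which we now assume.

*Step 2: comparison with $H$.* Apply Lemma 2 with $W=H\cup T$, so that $\beta(T)=\|\mathbf b_D\|$ and $\beta(H)=\|\mathbf b_E\|$. By (3) and the last assumption,

$$(1+\delta)\beta(T)^2>\tfrac32(1-\delta)\beta(H)^2.$$

Hence $\beta(H)\le\beta(T)$. Put $u=\beta(T)^2/n$. Inequality (4) for $\Lambda=T$ gives

$$P\ge(1-\varepsilon)^2u\ge0.99u,\qquad \sqrt Q\le\frac{\beta(H)}{\sqrt{n-1}}+\varepsilon\sqrt{\frac{4u}{3}}.\tag{15}$$

For $\Lambda=H$, it gives $\|(\mathbf z^H)_D\|\le(1+\varepsilon)\beta(T)$. Delete from $\mathbf z^H$ its smallest block in $D$. Since that block of $\mathbf B$ is orthonormal and orthogonal to $\mathbf r^H$,

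$$e_{k-1}^2\le e_k^2+(1+\varepsilon)^2u\le e_k^2+1.011u.\tag{16}$$

*Step 3: two cases.* Suppose first that $\beta(H)^2\le0.69(n-1)u$. Then (15) gives $Q\le0.7u$, and (13) gives $g\ge1.57u$. By (14), (16) and the induction hypothesis,

$$\|\mathbf r_k\|^2\le\tfrac32(e_k^2+1.011u)-1.53u\le\tfrac32e_k^2.$$

Suppose next that $\beta(H)^2>0.69(n-1)u$. Subtract (3) for $H$ from (3) for $T$, and use (14) with $g\ge0.99u$. Since $n\ge4$,

$$
\begin{aligned}
\|\mathbf r_k\|^2-e_k^2&\le(1.005n-0.965)u-0.995\,\beta(H)^2\\
&\le1.02(n-1)u-0.995\,\beta(H)^2\\
&\le0.49\,\beta(H)^2\le\tfrac12e_k^2.
\end{aligned}
$$

The last step uses $0.995\,\beta(H)^2\le e_k^2$, which follows from (3). This proves (12).

For a block $K$-sparse signal, $e_{|\Gamma|}=0$, so the residual vanishes by iteration $|\Gamma|$. Since $\delta_{2K}<1$, the representation with at most $K$ blocks is unique. The output is therefore $\mathbf z$, and the algorithm cannot stop earlier. $\square$

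## 3. GBMMVR: the extension to multiple measurement vectors

Consider $\mathbf Y=\mathbf A\mathbf X=\mathbf B\mathbf Z$, where $\mathbf Y$ has $L$ columns and $\Gamma$ is the set of nonzero row blocks of $\mathbf Z$. Define GBMMVR($\ell$) by the steps of Section 2.2, with matrices in place of vectors and the Frobenius norm in place of $\|\cdot\|$. We refer to $\ell=0$ as BMMVR and to $\ell=\infty$ as GBMMVR.

**Theorem 5.** *For every $L\ge1$, Theorems 1–4 and Corollary 1 hold for the corresponding MMV algorithms, with the same constants and no assumption on the rank of $\mathbf X$.*

**Proof.** After vectorization, the algorithm is GBOMPR($\ell$) for the orthonormal blocks $\mathbf I_L\otimes\mathbf B[i]$. Summing (2) over the columns shows that their block RIP constants are at most $\delta_s$. Matrices with one nonzero column show equality and also transfer the sharpness example. $\square$

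## 4. Examples

The examples use one-dimensional blocks spanned by unit vectors $\mathbf a_i$. Tensoring with an identity matrix gives blocks of any dimension, and repeating columns makes them redundant.

**Example 1** (sharpness of Theorem 1; compare [8]). Let $a=1/3$ for $K=2$, $a=1/14$ for $K=3$, and $a=0$ for $K\ge4$. Put $\lambda=1-(K-1)a$, and prescribe

$$\langle\mathbf a_i,\mathbf a_j\rangle=-a\quad(1\le i<j\le K),\qquad \langle\mathbf a_{K+1},\mathbf a_i\rangle=\lambda/K\quad(i\le K).$$

The Gram matrix has eigenvalues $1+a$, with multiplicity $K-1$, together with $1-C_K$ and $\lambda+C_K$. Thus the vectors exist and $\delta_{K+1}=C_K$.

For $\mathbf y=\mathbf a_1+\dots+\mathbf a_K$, all $K+1$ correlations equal $\lambda$. An arbitrarily small increase of the entries $\lambda/K$ makes BOMPR select the wrong block first. For $K>64$, the perturbed dictionary can be chosen to satisfy (6). On it, BOMPR fails in $K$ iterations and GBOMPR succeeds.

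**Example 2** (a limit for every method). Take the $2K$ vertices of a regular simplex, with pairwise inner products $-1/(2K-1)$. Then $\delta_{K+1}=K/(2K-1)$. The vectors sum to zero, so two different $K$-sparse signals have the same measurements. Hence no method can replace $1/8$ in Theorem 2 by a constant greater than $1/2$ that is valid for all $K$.

**Example 3** (the factor in Theorem 3). Let $\rho=\delta/\sqrt2$, and take three vectors with

$$\langle\mathbf a_1,\mathbf a_2\rangle=\langle\mathbf a_1,\mathbf a_3\rangle=\rho,\qquad\langle\mathbf a_2,\mathbf a_3\rangle=0.$$

Then $\delta_s=\delta$ for $s\ge3$. For $\mathbf y=(1-\rho)\mathbf a_1+\mathbf a_2+\mathbf a_3$, GBOMPR selects block 1 first and keeps it at the second iteration. Direct calculation gives

$$\|\mathbf r_2\|^2=\frac{1-2\rho^2}{1-\rho^2},\qquad e_2^2\le\|\mathbf r^{\{2,3\}}\|^2=(1-\rho)^2(1-2\rho^2).$$

Thus $\|\mathbf r_2\|\ge(1+\delta/\sqrt2)e_2$. The linear dependence on $\delta$ in Theorem 3 cannot be improved.

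## 5. Conclusion

For $K\ge4$, the exact block RIP threshold for $K$-iteration recovery by BOMPR and BMMVR is $1/\sqrt K$. Allowing replacements gives the sufficient condition $\delta_{K+1}\le1/8$, with the same number of iterations and the same number of blocks at each iteration. Under a smaller absolute constant, two replacements per iteration suffice.

We do not claim that the constants in Theorems 2–4 are sharp. For $K<64$, the threshold in Theorem 1 is larger than $1/8$. We leave open whether one replacement per iteration already gives a threshold independent of $K$.

## References

[1] Y. Fu, H. Li, Q. Zhang, J. Zou, Block-sparse recovery via redundant block OMP, Signal Process. 97 (2014) 162–171.

[2] Y.C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (2009).

[3] Y.C. Eldar, P. Kuppinger, H. Bölcskei, Block-sparse signals: uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (2010).

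[4] E. Elhamifar, R. Vidal, Block-sparse recovery via convex optimization, IEEE Trans. Signal Process. 60 (2012).

[5] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, arXiv:1501.01708.

[6] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, X. Tang, Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit, Appl. Comput. Harmon. Anal. 47 (2019).

[7] W. Chen, H. Ge, A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit, arXiv:1607.02809.

[8] J. Kim, J. Wang, B. Shim, On the fundamental recovery limit of orthogonal least squares, arXiv:1910.10976.

[9] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (2011).

[10] J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?, IEEE Trans. Signal Process. 64 (2016).

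[11] J. Wang, S. Kwon, P. Li, B. Shim, Recovery of sparse signals via generalized orthogonal matching pursuit: a new analysis, IEEE Trans. Signal Process. 64 (2016).

[12] J. Kim, J. Wang, L.T. Nguyen, B. Shim, Joint sparse recovery using signal space matching pursuit, IEEE Trans. Inf. Theory 66 (2020).

[13] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, SIAM J. Numer. Anal. 49 (2011).

[14] J.-L. Bouchot, S. Foucart, P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, Appl. Comput. Harmon. Anal. 41 (2016).

[15] P. Jain, A. Tewari, I.S. Dhillon, Orthogonal matching pursuit with replacement, Adv. Neural Inf. Process. Syst. 24 (2011).

[16] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[17] T.T. Cai, A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013).
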